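\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}

\title{A forward error identity for sketched logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dexter, Khanna, Raheel, and Drineas proved upper and lower bounds on the forward error caused by sketching the features of a regularized logistic regression problem. We derive both bounds from one identity, whose proof needs only the two optimality conditions and the scalar mean value theorem. The identity improves their upper bound by a factor of two and applies equally to Generalized Linear Models. We correct a misstated constant in their lower bound and show that both of our constants are optimal. A separate counting argument gives a short proof of their space lower bound for approximating logistic loss.
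\end{abstract}

\section{Introduction}

Logistic regression is a standard model for binary classification, and it is often fitted after most of the features have been discarded or merged. It is then natural to ask how far the fitted coefficients are from those of the full model.

Let $\Xb\in\R^{n\times d}$ have rows $\xb_i^T$, let $\yb\in\{-1,1\}^n$ hold the labels, and let $\lambda>0$. The full problem is
\begin{equation}\label{eqn:full}
\beta_d=\argmin_{\beta\in\R^d}\ \sum_{i=1}^n\log\bigl(1+e^{-\yb_i\xb_i^T\beta}\bigr)+\frac{\lambda}{2}\|\beta\|_2^2 .
\end{equation}
A \emph{feature space sketch} is a matrix $\Pb_k\in\R^{d\times k}$ with $\Pb_k^T\Pb_k=\Ib$. Feature selection and projection onto principal components are two examples. Replacing $\Xb$ by $\Xb\Pb_k$ gives
\begin{equation}\label{eqn:sketched}
\beta_k=\argmin_{\beta\in\R^k}\ \sum_{i=1}^n\log\bigl(1+e^{-\yb_i\xb_i^T\Pb_k\beta}\bigr)+\frac{\lambda}{2}\|\beta\|_2^2 .
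\end{equation}
Both objectives are strongly convex, so both minimizers exist and are unique.

Dexter, Khanna, Raheel, and Drineas~\cite{DKRD} showed that the \emph{forward error} $\|\Pb_k\beta_k-\beta_d\|_2^2$ is controlled on both sides by
\begin{equation}\label{eqn:phi}
\Phi=\beta_d^T(\Ib-\Pb_k\Pb_k^T)\Xb^T\Db_\yb\wb(\Pb_k\beta_k).
\end{equation}
Here $\Db_\yb=\operatorname{diag}(\yb)$, $\wb(\beta)_i=\sigma(-\yb_i\xb_i^T\beta)$, and $\sigma(u)=1/(1+e^{-u})$. This pair of bounds, proved in their Sections~3.1 and~3.2, is the main result of that paper. Our purpose is to give it a simpler proof.

\subsection{Our contributions}

\noindent\textbf{One identity for both bounds.}
Write $\eb=\beta_d-\Pb_k\beta_k$. Theorem~\ref{thm:main} states that
\[
\Phi=\lambda\|\eb\|_2^2+\sum_{i=1}^n c_i(\xb_i^T\eb)^2
\qquad\text{for some } c_1,\dots,c_n\in(0,1/4].
\]
Consequently, for all $\Xb$, $\yb$, $\Pb_k$, and $\lambda>0$,
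\begin{equation}\label{eqn:bounds}
\frac{4}{\|\Xb\|_2^2+4\lambda}\,\Phi\ \le\ \|\Pb_k\beta_k-\beta_d\|_2^2\ \le\ \frac{1}{\lambda}\,\Phi .
\end{equation}
The upper bound in~\cite{DKRD} has coefficient $2/\lambda$.

The original proof treats the two bounds separately, by studying the objective along the line through the two solutions. Its upper bound uses a quadratic minorant and an argument that a root of this quadratic lies beyond $\beta_d$. Its lower bound uses a Hessian estimate, two smoothness lemmas, and a comparison of the minimizers of two univariate functions. A three-line calculation and the estimate $0<\sigma'\le1/4$ replace all of these steps.

\noindent\textbf{The constant in the lower bound.}
The lower bound is printed in~\cite{DKRD} with coefficient $4/(\|\Xb\|_2^2+\lambda)$. The proof there arrives at $1/\alpha$ with $\alpha=\|\Xb\|_2^2/4+\lambda$, which is exactly the coefficient in eqn.~(\ref{eqn:bounds}); a factor of four is lost in passing to the statement. The printed version is false, so we prove the corrected one. In fact, Theorem~\ref{thm:sharp} shows that neither coefficient in eqn.~(\ref{eqn:bounds}) can be improved for any positive values of $\|\Xb\|_2$ and $\lambda$.

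\noindent\textbf{Extensions.}
Appendix~\ref{sxn:glm} obtains the bounds of~\cite{DKRD} for Generalized Linear Models (GLMs) from the same calculation. Appendix~\ref{sxn:space}, which is independent of the rest, gives a direct proof of their $\widetilde\Omega(d/\epsilon^2)$ space lower bound for approximating logistic loss. We do not revisit their other results.

\subsection{Related Work}

The closest work is~\cite{DKRD}, and we know of no later proof of its two-sided bound; the follow-up~\cite{DDK} concerns approximation of the loss. The first two steps of our calculation express $\Phi$ through the gradient at the sketched solution, and they already occur in~\cite{DKRD}. We depart from that proof by subtracting the optimality condition for $\beta_d$, which evaluates $\Phi$ exactly.

Subtracting two optimality conditions and pairing the result with the error is a classical device. It underlies the analysis of Galerkin methods by C\'ea~\cite{Cea} and its extension to monotone operators by Ciarlet, Schultz, and Varga~\cite{CSV}. Our identity is an explicit form, for this problem, of the standard gradient monotonicity estimates for smooth, strongly convex functions~\cite[Section~2.1]{Nesterov}. We claim no novelty for that technique.

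Two papers on regularized learning are also relevant. Okumura, Suzuki, and Takeuchi~\cite[Section~4]{OST} locate the optimum in a ball determined by any trial point and the gradient there. Taking $\Pb_k\beta_k$ as the trial point and using the gradient formula of~\cite{DKRD} gives another route to the coefficient $1/\lambda$, though not to the lower bound. Lacotte and Pilanci~\cite[Propositions~1 and~2]{LP} record the optimality conditions that we use, and derive different recovery guarantees for subspace methods through Fenchel duality. None of these results is needed below.

\section{Bounding the forward error}

We first prove the identity and the two bounds, and then show that the constants are optimal. Throughout, $\eb=\beta_d-\Pb_k\beta_k$ and $\Phi$ is given by eqn.~(\ref{eqn:phi}).

\subsection{Upper and lower bounds}

\begin{theorem}\label{thm:main}
Let $\beta_d$ and $\beta_k$ solve eqns.~(\ref{eqn:full}) and~(\ref{eqn:sketched}). There are $c_1,\dots,c_n\in(0,1/4]$ such that
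\begin{equation}\label{eqn:identity}
\Phi=\lambda\|\eb\|_2^2+\sum_{i=1}^n c_i(\xb_i^T\eb)^2 .
\end{equation}
In particular, $\lambda\|\eb\|_2^2\le\Phi\le\bigl(\lambda+\tfrac14\|\Xb\|_2^2\bigr)\|\eb\|_2^2$, which is eqn.~(\ref{eqn:bounds}).
\end{theorem}

\begin{proof}
Put $\Ab=\Db_\yb\Xb$ and $\hat\beta=\Pb_k\beta_k$. Setting the two gradients to zero, and multiplying the second equation by $\Pb_k$, gives
\begin{equation}\label{eqn:opt}
\lambda\beta_d=\Ab^T\wb(\beta_d),
\qquad
\lambda\hat\beta=\Pb_k\Pb_k^T\Ab^T\wb(\hat\beta).
\end{equation}
Therefore
\begin{align*}
\Phi
&=\eb^T(\Ib-\Pb_k\Pb_k^T)\Ab^T\wb(\hat\beta)
&&\text{since }\hat\beta^T(\Ib-\Pb_k\Pb_k^T)=\zero,\\
&=\eb^T\bigl(\Ab^T\wb(\hat\beta)-\lambda\hat\beta\bigr)
&&\text{by the second equation in~(\ref{eqn:opt})},\\
&=\lambda\|\eb\|_2^2+(\Ab\eb)^T\bigl(\wb(\hat\beta)-\wb(\beta_d)\bigr)
&&\text{by the first equation in~(\ref{eqn:opt})}.
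\end{align*}
As $\wb(\beta)_i=\sigma(-(\Ab\beta)_i)$, the mean value theorem gives $\wb(\hat\beta)_i-\wb(\beta_d)_i=c_i(\Ab\eb)_i$, where $c_i$ is the value of $\sigma'=\sigma(1-\sigma)\in(0,1/4]$ at a point between $-(\Ab\hat\beta)_i$ and $-(\Ab\beta_d)_i$. Since $(\Ab\eb)_i^2=(\xb_i^T\eb)^2$, this proves eqn.~(\ref{eqn:identity}). The sum in that equation lies between $0$ and $\frac14\|\Xb\eb\|_2^2\le\frac14\|\Xb\|_2^2\|\eb\|_2^2$.
\end{proof}

\subsection{Matching examples}

The identity indicates where to look for extreme cases. The upper bound is nearly attained when $\Xb$ almost annihilates the direction of $\eb$. The lower bound is nearly attained when $\eb$ is a top singular direction and all margins are close to zero.

\begin{theorem}\label{thm:sharp}
Fix $s,\lambda>0$. Over all instances with $\|\Xb\|_2=s$ and $\eb\ne\zero$, the ratio $\Phi/\|\eb\|_2^2$ has infimum $\lambda$ and supremum $\lambda+s^2/4$.
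\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} confines the ratio to this range. To approach the endpoints, take $n=d=2$, $k=1$, $\yb=(1,1)^T$, and $\Pb_k=(1,0)^T$.

First let $\Xb=\operatorname{diag}(s,\delta)$ with $0<\delta\le s$. The full objective separates over the two coordinates, and the sketched problem finds the first coordinate exactly. Thus $\eb=(0,b)^T$, where $\lambda b=\delta\sigma(-\delta b)>0$. By eqn.~(\ref{eqn:identity}), the ratio equals $\lambda+c_2\delta^2$, which tends to $\lambda$ as $\delta\to0$.

Next let
\[
\Xb=s\begin{pmatrix}0&\cos\theta\\0&-\sin\theta\end{pmatrix},
\qquad 0<\theta<\frac{\pi}{4},
\qquad\text{and put}\qquad
\gamma=\frac{s}{2}(\cos\theta-\sin\theta)>0 .
\]
The first column is zero, so $\beta_k=0$ and $\eb=\beta_d=(0,b)^T$. Here $b\neq0$, because the full objective has gradient $(0,-\gamma)^T$ at the origin. Eqn.~(\ref{eqn:phi}) gives $\Phi=\gamma b$, and $\lambda b^2\le\Phi$ then gives $0<b\le\gamma/\lambda$. As $\theta\to\pi/4$, we have $b\to0$ and hence $c_1,c_2\to\sigma'(0)=1/4$. It follows that
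\[
\frac{\Phi}{\|\eb\|_2^2}=\lambda+s^2(c_1\cos^2\theta+c_2\sin^2\theta)\ \longrightarrow\ \lambda+\frac{s^2}{4}. \qedhere
\]
\end{proof}

The lower bound as printed in~\cite{DKRD} would force this ratio to be at most $(\lambda+s^2)/4$. It therefore has counterexamples for all $s,\lambda>0$, including the range $s^2\ge\lambda$ singled out in that paper.

\section{Future work}

For arbitrary sketches, the factor $1+\|\Xb\|_2^2/(4\lambda)$ between the two bounds is unavoidable. Eqn.~(\ref{eqn:identity}) allows $\|\Xb\|_2$ to be replaced by $\|\Xb\eb\|_2/\|\eb\|_2$. It would be useful to know which feature selection rules keep this quotient small.

\appendix

\section{Extension to GLMs}\label{sxn:glm}

Let $\psi:\R\to\R$ be a convex, twice differentiable cumulant function and let $\yb\in\R^n$. Following~\cite[Appendix~B]{DKRD}, let $\beta_d$ minimize
\[
\sum_{i=1}^n\bigl(\psi(\xb_i^T\beta)-\yb_i\xb_i^T\beta\bigr)+\frac{\lambda}{2}\|\beta\|_2^2,
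\]
and let $\beta_k$ minimize the same expression with $\Xb\Pb_k$ in place of $\Xb$. In this appendix,
\[
\wb(\beta)_i=\yb_i-\psi'(\xb_i^T\beta),
\qquad
\Phi=\beta_d^T(\Ib-\Pb_k\Pb_k^T)\Xb^T\wb(\Pb_k\beta_k).
\]

\begin{theorem}\label{thm:glm}
For every $\lambda>0$, we have $\|\Pb_k\beta_k-\beta_d\|_2^2\le\Phi/\lambda$. If $\psi''\le\alpha_u$ on $\R$, then also
\[
\|\Pb_k\beta_k-\beta_d\|_2^2\ge\frac{\Phi}{\alpha_u\|\Xb\|_2^2+\lambda}.
\]
\end{theorem}

\begin{proof}
The optimality conditions are eqn.~(\ref{eqn:opt}) with $\Ab=\Xb$, so the three-line calculation in the proof of Theorem~\ref{thm:main} applies unchanged. Now
\[
\wb(\hat\beta)_i-\wb(\beta_d)_i=\psi'(\xb_i^T\beta_d)-\psi'(\xb_i^T\hat\beta)=c_i\,\xb_i^T\eb,
\]
where $c_i$ is a value of $\psi''$. This gives eqn.~(\ref{eqn:identity}) with these coefficients. The two claims follow from $c_i\ge0$ and $c_i\le\alpha_u$, respectively.
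\end{proof}

\section{Space complexity of approximating logistic loss}\label{sxn:space}

Let $\Lcal(\beta)=\sum_{i}\log(1+e^{-\yb_i\xb_i^T\beta})$ be the unregularized loss, and suppose that the entries of $\Xb$ have $O(\log nd)$ bits. Consider a data structure whose stored bits determine a function $f$ with
\begin{equation}\label{eqn:relative}
|f(\beta)-\Lcal(\beta)|\le\epsilon\Lcal(\beta)\qquad\text{for all }\beta\in\R^d .
\end{equation}
It is shown in~\cite[Section~2.1]{DKRD} that $\widetilde\Omega(d/\epsilon^2)$ bits are needed in the worst case when $\epsilon$ is sufficiently small, $d=\Omega(\log(1/\epsilon))$, and $n=\widetilde\Omega(d/\epsilon^2)$. That proof passes through the ReLU loss to the subspace sketch lower bound of Li, Wang, and Woodruff~\cite{LWW}.

These hypotheses imply $d\ge3$, so the result follows from the next theorem. The idea of isolating one point of a set in convex position is due to Munteanu, Schwiegelshohn, Sohler, and Woodruff~\cite[Theorem~4]{MSSW}. Queries that isolate a single row also appear in~\cite[Lemma~2.4]{DDK}. We apply this idea to the usual lifting of a grid to a paraboloid.

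\begin{theorem}\label{thm:space}
Let $n\ge1$, $d\ge3$, and $0<\epsilon<1$. If a data structure with $S$ bits of memory satisfies eqn.~(\ref{eqn:relative}) on every input with $\Xb\in\{1,\dots,n^4d^3\}^{n\times d}$, then $S\ge n(d-2)\log_2(nd)$.
\end{theorem}

\begin{proof}
Let $G=\{1,\dots,n^2d\}^{d-2}$. For each $n$-element set $T\subseteq G$, form the input with rows $\xb_\zb=(\zb,\|\zb\|_2^2,1)$ for $\zb\in T$ and with all labels equal to $-1$. For $\vb\in G$, put $\beta_\vb=(4\vb,-2,1-2\|\vb\|_2^2)$. Then
\[
\xb_\zb^T\beta_\vb=1-2\|\zb-\vb\|_2^2,
\]
which equals $1$ if $\zb=\vb$ and is at most $-1$ otherwise. As $t\to\infty$, the loss $\Lcal(t\beta_\vb)$ therefore tends to infinity if $\vb\in T$ and to zero if $\vb\notin T$. By eqn.~(\ref{eqn:relative}), the same is true of $f(t\beta_\vb)$. Hence the stored bits determine $T$, and
\[
2^S\ge\binom{|G|}{n}\ge\Bigl(\frac{|G|}{n}\Bigr)^n\ge(nd)^{n(d-2)} . \qedhere
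\]
\end{proof}

Storing the input matches this bound up to a constant factor. If the data structure is randomized and satisfies eqn.~(\ref{eqn:relative}) with probability at least $2/3$, then some fixed choice of its random bits succeeds on at least two thirds of the sets $T$, and the bound drops by less than one bit.

Our instances are linearly separable, which the theorem in~\cite{DKRD} permits. The argument does not give the later refinement~\cite[Theorem~1]{DDK}, in which the complexity measure $\mu_\yb(\Xb)$ of~\cite{MSSW} is required to be bounded.

\end{document}
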